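# Entire Multipliers for Set-Valued Systems with Infinite-Dimensional Image and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract** In infinite dimensions, an impossible convex system need not admit a Lagrange multiplier. We show that it admits a multiplier which is an entire function of the unknown, provided that the data are semicontinuous and the unknown runs in a closed convex subset of a separable, or more generally weakly compactly generated, Banach space. This follows from a minimax theorem without compactness. In particular, any two disjoint closed convex sets in such a space are strongly separated by an entire function. For cone-concave set-valued systems with weakly compact values, we obtain necessary and sufficient conditions of impossibility with no interiority or Slater assumption. They are applied to vector optimization with a separable objective space. The results are sharp in three respects: polynomial multipliers fail in every infinite-dimensional space, multipliers of bounded type suffice exactly in the reflexive spaces, and entire multipliers may fail to exist when the unknown runs in $\ell^\infty$.

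## 1 Introduction

Optimality conditions, variational inequalities and equilibrium problems can be expressed by saying that a suitable generalized system (for short, GS) has no solution. Image space analysis (for short, ISA) proves such an impossibility by separating the image of the system from a cone [1, 2]. A linear separation function is a Lagrange multiplier.

Linear separation has long been known to fail in infinite dimensions. Tukey [3] found disjoint closed convex sets in Hilbert space that no closed hyperplane separates, and Klee [4] found bounded pairs of this kind in nonreflexive separable spaces. Three remedies have been developed. The first replaces the interior by the quasi-relative interior [5–7], and it needs additional hypotheses when the image is infinite-dimensional. The second replaces the multiplier by approximate multipliers, which form sequences in reflexive spaces and nets in general [8, 9]; see also the quantitative Farkas lemma in Hilbert spaces in [10]. The third uses nonlinear separation or price functions [1, 2, 11].

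Li and Yang [12] followed the first route for set-valued GS, using a Lagrangian built from support functions. Their necessary condition for cones with empty interior depends on an inclusion between generalized interiors that is hard to verify [12, Theorem 4.3]. They asked for necessary conditions that require only a nonempty quasi-relative interior, and for a treatment of efficiency that does not assume strongly regular linear separation.

In this paper, we keep their Lagrangian but let the multiplier depend on the unknown, and we ask how regular this dependence can be. A continuous dependence follows at once from a partition of unity. Our answer is that the multiplier can be *entire*, that is, the sum of one everywhere convergent power series. The main result (Theorem 3.1) is the equality

$$\sup_{x\in R}\ \inf_{\theta\in\Theta}L(x,\theta)=\inf_{\Lambda\ \mathrm{entire}}\ \sup_{x\in R}L(x,\Lambda(x)).$$

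Here $L$ is concave and upper semicontinuous in $x$, and convex and lower semicontinuous in $\theta$. The sets $R$ and $\Theta$ are closed convex subsets of Banach spaces, and the space containing $R$ is weakly compactly generated. Classical minimax theorems give this equality with constant $\Lambda$ under compactness; we assume no compactness. We deduce conditions of both kinds requested in [12], with entire multipliers in place of constant ones. Constant ones do not exist in general.

The closest separation results known to us are the following. In a separable space, every closed convex set is the zero set of a nonnegative $C^\infty$ convex function [13], which gives $C^\infty$ separation. Kurzweil's theorem [14] gives real analytic approximation in separable spaces with a separating polynomial, but its approximants need not be entire. Our theorem also covers $\ell^1$, $L^1[0,1]$ and $C[0,1]$, which have no Fréchet differentiable bump function [15]. The gluing step of our proof is in the spirit of Carleman's approximation theorem [16] and of the domination theorems of Lempert [17] and Patyi [18]. The main new ingredient is Lemma 3.1, in which geometric means compress iterated weak\* limits of linear functionals into a single sequence.

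Sect. 2 contains the preliminaries. In Sect. 3 we prove the minimax and separation theorems, and in Sect. 4 we characterize the impossibility of set-valued GS. Sect. 5 shows that the results are sharp. Sect. 6 gives applications to optimization.

## 2 Preliminaries and Set-Valued GS

All Banach spaces are real unless they are complexified. The closed convex hull of $A$ is denoted by $\overline{\operatorname{conv}}A$, its support function by $\sigma_A$, and $\sup\emptyset:=-\infty$. For a closed convex cone $P$, let $P^*$ be its positive polar and $P^\perp:=P^*\cap(-P^*)$. The normal cone description of the quasi-relative interior [5] gives

$$\operatorname{qri}P=\{u\in P:\ \langle\lambda,u\rangle>0,\ \forall\lambda\in P^*\setminus P^\perp\}.$$

Hence $\operatorname{qri}P+P\subseteq\operatorname{qri}P$. Moreover, $P^*\neq P^\perp$ unless $P$ is a linear subspace. A functional is *strictly positive* if it is positive on $P\setminus\{0\}$.

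A Banach space is *weakly compactly generated* (for short, WCG) if it is the closed span of a weakly compact set. Separable spaces, reflexive spaces and $L^1(\mu)$ with $\mu$ $\sigma$-finite are WCG. If $X$ is WCG, so is $X\times\mathbb R$. We use two standard properties of a WCG space $X$ [19].

- **(W1)** $X$ is Lindelöf in its weak topology.
- **(W2)** Every convex and weak\* sequentially closed subset of $X^*$ is weak\* closed.

Property (W2) follows from the Krein–Šmulian theorem, because the dual ball is an Eberlein compact, in which closures are sequential.

The complexification $X_{\mathbb C}$ carries the norm $\|x+iy\|:=\sup_t\|x\cos t-y\sin t\|$. Let $\mathcal A$ be the Banach space of continuous affine functions $a=\ell+c$ on $X$, with $\|a\|:=\max\{\|\ell\|,|c|\}$. We identify $\mathcal A$ with $(X\times\mathbb R)^*$. Each $a\in\mathcal A$ extends to $X_{\mathbb C}$, and $|a(z)|\le\|a\|(1+\|z\|)$. A weak\* null sequence in $\mathcal A$ is bounded, so it tends to zero uniformly on compact subsets of $X_{\mathbb C}$.

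**Definition 2.1** A map $\Lambda:X\to W$ between Banach spaces is *entire* if it is the restriction of a holomorphic map $X_{\mathbb C}\to W_{\mathbb C}$, which we denote by the same letter. It is *of bounded type* if, in addition, this extension is bounded on bounded sets.

An entire map equals its Taylor series everywhere, and a locally uniform limit of holomorphic maps is holomorphic [20].

From now on, $R$ is a nonempty closed convex subset of a Banach space $X$.

**Definition 2.2** Let $P$ be a closed convex cone in a Banach space $V$. A mapping $F:R\rightrightarrows V$ is *$P$-admissible* if

(a) its values are nonempty and weakly compact;

(b) $tF(x)+(1-t)F(x')\subseteq F(tx+(1-t)x')-P$ for all $x,x'\in R$ and $t\in\,]0,1[$;

(c) $x\mapsto\sigma_{F(x)}(\theta)$ is upper semicontinuous on $R$ for every $\theta\in P^*$.

Condition (b) says that $F$ is a $-P$-map in the terminology of [12].

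Let $B\subseteq U$ and $D\subseteq Z$ be closed convex cones in Banach spaces. Let $G:R\rightrightarrows U$ be $B$-admissible and $H:R\rightrightarrows Z$ be $D$-admissible. We consider the systems

$$H(x)\cap D\neq\emptyset,\quad x\in R, \tag{1}$$

and

$$G(x)\cap C\ne\emptyset,\quad x\in R_0:=\{x\in R:\ H(x)\cap D\neq\emptyset\}, \tag{2}$$

where $C:=\operatorname{qri}B$ or $C:=B\setminus\{0\}$. The parameter on which such systems may depend is fixed and omitted. A system is *impossible* if it has no solution.

**Proposition 2.1** *Let $F$ be $P$-admissible. Then the following statements hold:*

(i) *$x\mapsto\sigma_{F(x)}(\theta)$ is concave for every $\theta\in P^*$;*

(ii) *$v\in F(x)-P$ iff $\langle\theta,v\rangle\le\sigma_{F(x)}(\theta)$ for all $\theta\in P^*$;*

(iii) *for every $\lambda\in P^*$ and $x\in R$,*

$$\inf_{\mu\in P^*}\sigma_{F(x)}(\lambda+\mu)=\sup\{\langle\lambda,v\rangle:\ v\in F(x)\cap P\}.$$

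*In particular, $\inf_{\mu\in P^*}\sigma_{F(x)}(\mu)=-\infty$ if $F(x)\cap P=\emptyset$.*

*Proof* Statement (i) follows by taking support functions in (b), as in [12, Proposition 5.1].

The set $F(x)-P$ is convex by (b) with $x'=x$, and weakly closed by (a). Its support function equals $\sigma_{F(x)}$ on $P^*$ and $+\infty$ elsewhere. This gives (ii).

The set $T:=\overline{\operatorname{conv}}F(x)$ is weakly compact by Krein's theorem, and $T\subseteq F(x)-P$. Apply the minimax theorem with one compact set [21] to the biaffine function $\langle\lambda+\mu,v\rangle$ on $T\times P^*$. It shows that the left side of (iii) equals $\sup\{\langle\lambda,v\rangle:v\in T\cap P\}$. Every $v\in T\cap P$ has the form $v'-p$ with $v'\in F(x)$ and $p\in P$. Then $v'\in P$ and $\langle\lambda,v\rangle\le\langle\lambda,v'\rangle$, which proves (iii). □

## 3 Entire Separation and a Minimax Theorem

Let $\mathcal G$ be the class of functions on $X_{\mathbb C}$ of the form

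$$\rho(z)=\max_{1\le i\le I}|p_i(z)|^{1/d},$$

where $I,d$ are positive integers and the $p_i$ belong to the real algebra generated by $\mathcal A$. This class contains $|a|$ for every $a\in\mathcal A$. It is closed under finite maxima, products and positive rational powers.

**Lemma 3.1** *Let $X$ be WCG, and let $C_0\supseteq C_1\supseteq\cdots$ be closed convex subsets of $X$ with empty intersection. Then there are $\rho_k\in\mathcal G$ such that $\rho_k\ge1$ on $C_k$ and $\rho_k\to0$ uniformly on compact subsets of $X_{\mathbb C}$. If $X$ is reflexive, the convergence can be made uniform on bounded sets.*

*Proof* Call a sequence $(\rho_n)$ in $\mathcal G$ *null* if it tends to zero uniformly on compact subsets of $X_{\mathbb C}$ and there is a constant $M$ with

$$\rho_n(z)\le M(1+\|z\|),\quad\forall n,\ \forall z\in X_{\mathbb C}. \tag{3}$$

Call a set $S\subseteq X$ *removable* if there are a null sequence $(\rho_n)$ and integers $k_n$ such that $\rho_n\ge1$ on $S\cap C_{k_n}$ for every $n$. Subsets of removable sets are removable. By taking maxima, so are finite unions of removable sets. Define

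$$\Sigma:=\{a\in\mathcal A:\ \{x\in X:a(x)\le-\varepsilon\}\text{ is removable for every }\varepsilon>0\}.$$

*Step 1.* The set $\Sigma$ is a convex cone, since

$$\{a+b\le-\varepsilon\}\subseteq\{a\le-\varepsilon/2\}\cup\{b\le-\varepsilon/2\}.$$

It contains every $a\in\mathcal A$ that is nonnegative on some $C_k$: take $\rho_n:=0$ and $k_n:=k$.

*Step 2.* We show that $\Sigma$ is weak\* sequentially closed. Let $a_m\in\Sigma$, $m\ge1$, converge weak\* to $a$, and fix $\varepsilon>0$. Put

$$S:=\{a\le-\varepsilon\},\quad S_m:=\{a_m\le-\varepsilon/2\},\quad b_m:=\frac{2}{\varepsilon}(a_m-a),\quad b_0:=1.$$

Then $(b_m)$ is weak\* null, $\beta:=\sup_{m\ge0}\|b_m\|$ is finite, and

$$b_m>1\quad\text{on }S\setminus S_m,\qquad m\ge1. \tag{4}$$

For each $m\ge1$, choose a null sequence $(\rho_{m,n})_n$ and integers $k_{m,n}$ with $\rho_{m,n}\ge1$ on $S_m\cap C_{k_{m,n}}$. Let $M_m$ be the constant of this sequence in (3).

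The constants $M_m$ may be unbounded. Choose integers $r_m\ge2$ with $M_m^{1/r_m}\le2$, and define

$$\tau_{m,n}:=\rho_{m,n}^{1/r_m}\,|b_{m-1}|^{1/2},\qquad \rho_n:=\max\{|b_n|,\tau_{1,n},\dots,\tau_{n,n}\},\qquad k_n:=\max_{m\le n}k_{m,n}.$$

These functions belong to $\mathcal G$, and

$$\tau_{m,n}(z)\le2(1+\|z\|)^{1/2}|b_{m-1}(z)|^{1/2}\le2\beta^{1/2}(1+\|z\|). \tag{5}$$

So $(\rho_n)$ satisfies (3).

Let $T\subseteq X_{\mathbb C}$ be compact. By the first inequality in (5), $\sup_n\sup_T\tau_{m,n}\to0$ as $m\to\infty$. For each fixed $m$, we have $\sup_T\tau_{m,n}\to0$ as $n\to\infty$. Also $\sup_T|b_n|\to0$. Hence $\sup_T\rho_n\to0$, and $(\rho_n)$ is null.

Now let $x\in S\cap C_{k_n}$. If $x\notin S_n$, then $\rho_n(x)\ge b_n(x)>1$ by (4). Otherwise, let $m\le n$ be the least index with $x\in S_m$. Then $b_{m-1}(x)\ge1$, by (4) or because $b_0=1$. Moreover, $\rho_{m,n}(x)\ge1$, since $x\in S_m\cap C_{k_{m,n}}$. Thus $\rho_n(x)\ge\tau_{m,n}(x)\ge1$. This shows that $S$ is removable, so $a\in\Sigma$.

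*Step 3.* By (W2) applied to $X\times\mathbb R$, the cone $\Sigma$ is weak\* closed. Suppose that the constant function $-1$ is not in $\Sigma$. Separation gives $(x,t)\in X\times\mathbb R$ with $t>0$ and $\ell(x)+ct\ge0$ for all $\ell+c\in\Sigma$. By Step 1, every continuous affine function that is nonnegative on some $C_k$ is nonnegative at $x/t$. By the Hahn–Banach theorem, $x/t$ lies in every $C_k$, a contradiction.

Hence $-1\in\Sigma$, and $X$ itself is removable. We obtain a null sequence $(\rho_n)$ with $\rho_n\ge1$ on $C_{k_n}$, and we may take $(k_n)$ strictly increasing. Assign the function $\rho_n$ to the indices $k_n\le k<k_{n+1}$, and the constant $1$ to the indices $k<k_1$. This gives the required sequence.

If $X$ is reflexive, the closed ball of radius $n$ misses some $C_{k_n}$ by weak compactness. Separation gives $\ell_n\in X^*$ with $\|\ell_n\|\le1/n$ and $\ell_n\ge1$ on $C_{k_n}$. Take $\rho_n:=|\ell_n|$ and reindex as before. □

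**Remark 3.1** In the dual of a nonreflexive separable space, the weak\* closure of a convex set may be reached only after an arbitrarily large countable number of sequential closures [22]. Step 2 absorbs all these iterations. A root of high order reduces the growth constant $M_m$ to $2$ and preserves the inequality $\rho_{m,n}\ge1$. Multiplying by a small scalar would not preserve it.

The next result is a Farkas lemma for countably many affine inequalities.

**Proposition 3.1** *Let $X$ be WCG. Let $g_j\in\mathcal A$, $j\ge1$, be such that no $x\in R$ satisfies $g_j(x)\ge0$ for all $j$. Let $w_j\ge1+\|g_j\|$ be given numbers. Then there are entire functions $s_j:X\to\mathbb R_+$ such that $\sum_jw_j|s_j|$ converges locally uniformly on $X_{\mathbb C}$ and*

$$\sum_js_j(x)g_j(x)\le-1,\quad\forall x\in R.$$

*If $X$ is reflexive, the $s_j$ can be chosen of bounded type, with uniform convergence on bounded sets.*

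*Proof* Put $C_0:=R$ and

$$C_k:=\{x\in R:\ g_j(x)\ge-1/k,\ j=1,\dots,k\},\qquad k\ge1.$$

These sets decrease and have empty intersection. Take $\rho_k$ from Lemma 3.1, and write $\rho_{k-1}=\max_{i\le I_k}|p_{k,i}|^{1/d_k}$. Choose $N_k>0$ such that

$$\frac{2kI_k}{N_k}\le2^{-k},\qquad \frac1k\,e^{N_k/k}\ge2. \tag{6}$$

Then choose a positive integer $m_k$ such that

$$4I_k\,4^{-m_k}\sum_{j\le k}w_j\,e^{N_k\|g_j\|(1+k)}\le2^{-k}. \tag{7}$$

Define

$$\chi_k:=2\sum_{i\le I_k}\Big(1-\exp\big(-p_{k,i}^{2m_k}\big)\Big),\qquad s_j:=\sum_{k\ge j}\chi_k\,e^{-N_kg_j}.$$

On $X$ we have $0\le\chi_k\le2I_k$. On $C_{k-1}$ we have $\chi_k\ge2(1-e^{-1})>1$.

We first check convergence. Let

$$\Omega_k:=\{z\in X_{\mathbb C}:\ \|z\|\le k,\ \rho_{k-1}(z)\le1/2\}.$$

On $\Omega_k$ we have $|p_{k,i}|\le1/2$. Since $|1-e^{-\zeta}|\le2|\zeta|$ for $|\zeta|\le1$, it follows that $|\chi_k|\le4I_k4^{-m_k}$ there. By (7),

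$$\sum_{j\le k}w_j\,|\chi_ke^{-N_kg_j}|\le2^{-k}\quad\text{on }\Omega_k. \tag{8}$$

Every $z\in X_{\mathbb C}$ has a neighborhood that is contained in $\Omega_k$ for all large $k$. Otherwise there would be $z_l\to z$ and $k_l\to\infty$ with $\rho_{k_l-1}(z_l)>1/2$, contradicting uniform convergence on the compact set $\{z,z_1,z_2,\dots\}$. Thus (8) shows that the $s_j$ are entire and that $\sum_jw_j|s_j|$ converges locally uniformly.

In the reflexive case, every bounded set lies in $\Omega_k$ for all large $k$, and each term of the series is of bounded type. This gives the last assertion.

Finally, let $x\in R$. By absolute convergence,

$$\sum_js_j(x)g_j(x)=\sum_k\sum_{j\le k}\chi_k(x)\,g_j(x)\,e^{-N_kg_j(x)}.$$

Since $te^{-Nt}\le1/N$ for all real $t$, the positive terms add up to at most $\sum_k2kI_k/N_k\le1$. Let $k\ge1$ be the least index with $x\notin C_k$. Then $\chi_k(x)\ge1$, and $g_j(x)<-1/k$ for some $j\le k$. By (6), the corresponding term is at most $-2$. Hence the sum is at most $-1$. □

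We now prove the main result. For functions that may take the value $-\infty$, convexity and concavity refer to the epigraph and the hypograph.

**Theorem 3.1** *Let $X$ be WCG, and let $\Theta$ be a nonempty closed convex subset of a Banach space $W$. Let $L:R\times\Theta\to[-\infty,+\infty[$ be concave and upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. Assume that*

$$\inf_{\theta\in\Theta}L(x,\theta)<0,\quad\forall x\in R.$$

*Then there is an entire map $\Lambda:X\to W$ with $\Lambda(X)\subseteq\Theta$ and*

$$L(x,\Lambda(x))<0,\quad\forall x\in R.$$

*Consequently, without the sign assumption,*

$$\sup_{x\in R}\inf_{\theta\in\Theta}L(x,\theta)=\inf_\Lambda\sup_{x\in R}L(x,\Lambda(x)), \tag{9}$$

*where $\Lambda$ runs over the entire maps with $\Lambda(X)\subseteq\Theta$. If $X$ is reflexive, maps of bounded type suffice in both statements.*

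*Proof* For $x\in R$, choose $\theta_x\in\Theta$ with $L(x,\theta_x)<0$. An upper semicontinuous concave function with values in $[-\infty,+\infty[$ is the infimum of its continuous affine majorants. So there is $g_x\in\mathcal A$ with $g_x\ge L(\cdot,\theta_x)$ on $R$ and $g_x(x)<0$.

The weakly open sets $\{g_x<0\}$ cover the weakly closed set $R$. By (W1), countably many of them cover it. We obtain sequences $(\theta_j)$ in $\Theta$ and $(g_j)$ in $\mathcal A$ such that $L(\cdot,\theta_j)\le g_j$ on $R$ and Proposition 3.1 applies. Take the functions $s_j$ given there for $w_j:=1+\|g_j\|+\|\theta_j\|$.

It remains to normalize the $s_j$ without introducing poles. The function $\varphi(\zeta):=(1-e^{-\zeta})/\zeta$ is entire and positive on $\mathbb R$. Put

$$s:=\sum_js_j,\qquad h:=1+g_1^2,\qquad \kappa:=h\,\varphi(hs),\qquad \Lambda:=e^{-hs}\theta_1+\kappa\sum_js_j\theta_j .$$

The map $\Lambda$ is entire, and it is of bounded type in the reflexive case. At every point of $X$, the numbers $e^{-hs}$ and $\kappa s_j$ are nonnegative and add up to $1$. Since $\Theta$ is closed and convex, $\Lambda(X)\subseteq\Theta$.

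Let $x\in R$. The points $(\theta_j,g_j(x))$ belong to the closed convex epigraph of $L(x,\cdot)$, and so does their convergent convex combination with these weights. Therefore

$$L(x,\Lambda(x))\le e^{-hs}g_1+\kappa\sum_js_jg_j\le e^{-hs}\big(g_1-\kappa e^{hs}\big),$$

where all functions are evaluated at $x$. Since $hs\ge0$, we have $\kappa e^{hs}=h\,\varphi(-hs)\ge h>g_1$. Hence $L(x,\Lambda(x))<0$.

In (9), the inequality $\le$ is obvious. For the converse, apply the first part to $L-\alpha$, where $\alpha$ is any real number larger than the left side. □

**Corollary 3.1** *Let $A_-$ and $A_+$ be disjoint nonempty closed convex subsets of a WCG space $X$. Then there is an entire function $Q:X\to\mathbb R$ with $Q\le-1$ on $A_-$ and $Q\ge1$ on $A_+$. If $X$ is reflexive, $Q$ can be chosen of bounded type.*

*Proof* Put $R:=A_-$, $\Theta:=\{a\in\mathcal A:a\ge1\text{ on }A_+\}$ and $L(x,a):=a(x)+1$. Each point of $A_-$ is strongly separated from $A_+$, so Theorem 3.1 applies. Let $Q(x)$ be the value at $x$ of the affine function $\Lambda(x)$. □

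**Remark 3.2** Corollary 3.1 is false for arbitrary closed sets, even if one of them is convex. Suppose that $X$ is separable and $X^*$ is not. Then $X$ has no Fréchet differentiable bump function [15]. Hence no Fréchet differentiable function is at most $-1$ on the unit ball and at least $1$ on $\{\|x\|\ge2\}$.

## 4 Conditions for Impossibility of Systems (1) and (2)

Throughout this section $X$ is WCG, and $G$ and $H$ are admissible as in Sect. 2. The constraint space $Z$ is an arbitrary Banach space, and no interior point of any kind is required of $D$. When $X$ is reflexive, all entire maps below can be taken of bounded type.

**Theorem 4.1** *System (1) is impossible iff there is an entire map $\Lambda:X\to Z^*$ such that $\Lambda(X)\subseteq D^*$ and*

$$\sigma_{H(x)}(\Lambda(x))<-1,\quad\forall x\in R. \tag{10}$$

*Proof* If $v\in H(x)\cap D$, then $\sigma_{H(x)}(\Lambda(x))\ge\langle\Lambda(x),v\rangle\ge0$. So (10) implies impossibility. Conversely, if (1) is impossible, Proposition 2.1 shows that Theorem 3.1 applies to $\Theta:=D^*$ and $L(x,\theta):=\sigma_{H(x)}(\theta)+1$. □

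**Remark 4.1** With $\Lambda$ constant, (10) is a linear separation of the image $H(R)$ from $D$. Suppose that the image is closed and convex and that $Z$ is WCG. Then Theorem 4.1 can be applied in the image space itself, to the identity map on $H(R)$. It yields an entire separation function $v\mapsto\langle\Lambda(v),v\rangle$, which is nonnegative on $D$ and less than $-1$ on the image.

For system (2), we use the Lagrangian of [12],

$$\mathcal L(x,\mu,\theta):=-\sigma_{G(x)}(\mu)-\sigma_{H(x)}(\theta),\qquad(x,\mu,\theta)\in R\times B^*\times D^*.$$

**Definition 4.1** A functional $\lambda\in B^*$ *admits an entire correction* if there are entire maps $\Lambda_1:X\times\mathbb R\to U^*$ and $\Lambda_2:X\times\mathbb R\to Z^*$, with values in $B^*$ and $D^*$ respectively, such that

$$\mathcal L\big(x,\lambda+\Lambda_1(x,t),\Lambda_2(x,t)\big)>-\frac1t,\quad\forall x\in R,\ \forall t\ge1. \tag{11}$$

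**Proposition 4.1** *A functional $\lambda\in B^*$ admits an entire correction iff*

$$\langle\lambda,u\rangle=0\quad\text{for all }x\in R_0\text{ and }u\in G(x)\cap B. \tag{12}$$

*Proof* Let $x\in R_0$ and $u\in G(x)\cap B$. The left side of (11) is at most $-\langle\lambda,u\rangle\le0$. Letting $t\to\infty$ shows that (11) implies (12).

Conversely, assume (12). On $(R\times[1,\infty[)\times(B^*\times D^*)$, define

$$L\big((x,t),(\mu,\theta)\big):=\sigma_{G(x)}(\lambda+\mu)+\sigma_{H(x)}(\theta)-\frac1t .$$

This function is concave and upper semicontinuous in $(x,t)$, and convex and continuous in $(\mu,\theta)$. We apply Proposition 2.1(iii). If $x\notin R_0$, the infimum of $L$ over $(\mu,\theta)$ is $-\infty$. If $x\in R_0$, taking $\theta=0$ and using (12) shows that this infimum is at most $-1/t$. Theorem 3.1 in the space $X\times\mathbb R$ now gives (11). □

**Theorem 4.2** *The following statements hold:*

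(i) *Let $U$ be separable, let $B$ not be a linear subspace, and let $C:=\operatorname{qri}B$. Then system (2) is impossible iff some $\lambda\in B^*\setminus B^\perp$ admits an entire correction.*

(ii) *Let $C:=B\setminus\{0\}$, and let $\lambda$ be any strictly positive functional on $B$. Then system (2) is impossible iff $\lambda$ admits an entire correction.*

*Proof* Statement (ii) and the sufficiency in (i) follow from Proposition 4.1, since $\lambda$ is positive on $C$ in both cases.

For the necessity in (i), we use the series argument by which quasi-relative interior points are constructed in [5]. Let

$$\Gamma:=\{(x,u)\in R\times B:\ 0\in H(x)-D,\ u\in G(x)-B\}.$$

By Proposition 2.1(i), (ii) and upper semicontinuity, $\Gamma$ is closed and convex. Let $E$ be its projection on $U$. Then $E$ contains $G(x)\cap B$ for every $x\in R_0$. Since (2) is impossible and $\operatorname{qri}B+B\subseteq\operatorname{qri}B$, we have $E\cap\operatorname{qri}B=\emptyset$.

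If $E$ is empty, every $\lambda\in B^*\setminus B^\perp$ satisfies (12). Otherwise, choose $(x_n,u_n)\in\Gamma$ with $(u_n)$ dense in $E$. Choose $\alpha_n>0$ with $\sum_n\alpha_n=1$ and $\sum_n\alpha_n(\|x_n\|+\|u_n\|)<\infty$. Then $\sum_n\alpha_n(x_n,u_n)\in\Gamma$, so

$$\bar u:=\sum_n\alpha_nu_n\in B\setminus\operatorname{qri}B.$$

Hence $\langle\lambda,\bar u\rangle=0$ for some $\lambda\in B^*\setminus B^\perp$. Every $\langle\lambda,u_n\rangle$ is nonnegative, so all of them vanish. Thus $\lambda$ vanishes on $E$, and (12) holds. Proposition 4.1 completes the proof. □

Theorem 4.2 needs no Slater condition, and the multiplier of $G$ is nevertheless nontrivial. The tolerance in (11) cannot be dropped, even in dimension one.

**Example 4.1** Let $R=X=U=Z=\mathbb R$, $B=D=\mathbb R_+$, $G(x)=\{x\}$ and $H(x)=\{-x^2\}$. System (2) is impossible. For $\lambda>0$ and continuous nonnegative $\Lambda_1,\Lambda_2$, the expression $-(\lambda+\Lambda_1(x))x+\Lambda_2(x)x^2$ is negative for small $x>0$.

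## 5 Growth of the Multipliers

In this section, we show that no growth restriction can be imposed in Sects. 3 and 4, apart from bounded type in reflexive spaces. The examples extend the nonseparation results of [3, 4] from linear functionals to entire functions.

**Lemma 5.1** *Let $X$ be separable. Let $(z_n)$ be a sequence in $X$ whose closed span $Y$ has infinite codimension and which satisfies*

$$\bigcap_k\overline{\operatorname{conv}}\{z_n:n\ge k\}=\emptyset. \tag{13}$$

*Put $r_n:=1+\|z_n\|$, and let numbers $M_n\ge1$ be given. Then there are disjoint nonempty closed convex sets $A_-,A_+$, bounded if $(z_n)$ is bounded, with the following property. If $Q:X\to\mathbb R$ is entire, $Q\le0$ on $A_-$, $Q\ge0$ on $A_+$, and*

$$\sup\{|Q(z)|:\ z\in X_{\mathbb C},\ \|z\|\le3r_n\}\le cM_n,\quad\forall n, \tag{14}$$

*for some $c>0$, then $Q=0$.*

*Proof* Let $(y_n)$ be dense in $X$, and put $\delta_1:=1$. At stage $n$, let $E_n$ be the span of $y_1,\dots,y_n$, $z_1,\dots,z_n$ and $v_1,\dots,v_{n-1}$. The subspace $Y+E_n$ is closed and proper. Choose $\phi_n\in X^*$ of norm one that vanishes on it, and $v_n\in X$ with $\|v_n\|\le2$ and $\phi_n(v_n)=1$.

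By Montel's theorem and the identity theorem, there is $\varepsilon_n\in\,]0,\delta_n/2]$ such that every holomorphic function $q$ on $\{|\zeta|<2\}$ with $|q|\le M_n$ satisfies

$$|q|\le2\varepsilon_nM_n\ \text{ on }[0,\delta_n/r_n]\quad\Longrightarrow\quad|q(1)|\le1/n. \tag{15}$$

Put $\delta_{n+1}:=\varepsilon_n/8$ and continue. Define

$$T_n:=\{z_n+e:\ e\in E_n,\ \|e\|\le\delta_n\},\qquad A_\pm:=\overline{\operatorname{conv}}\bigcup_n(T_n\pm\varepsilon_nv_n).$$

The points of $T_n\pm\varepsilon_nv_n$ are within $2\delta_n$ of $z_n$, which gives the assertion on boundedness. Since $\delta_{m+1}\le\delta_m/16$, we have $\sum_{m>n}2\delta_m\le\varepsilon_n/2$.

We show that the two sets are disjoint. On $T_m\pm\varepsilon_mv_m$, the functional $\phi_n$ is zero if $m<n$, equals $\pm\varepsilon_n$ if $m=n$, and has modulus at most $2\delta_m$ if $m>n$.

Suppose that $x\in A_+\cap A_-$. Approximate $x$ by finite convex combinations of points of the sets $T_n+\varepsilon_nv_n$, with weights $a_n^l$. Do the same with the sets $T_n-\varepsilon_nv_n$ and weights $b_n^l$. Passing to a subsequence, assume that $a_n^l\to a_n$ and $b_n^l\to b_n$ for every $n$. Applying $\phi_n$ and passing to the limit gives

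$$a_n\varepsilon_n-\sum_{m>n}2\delta_ma_m\le\phi_n(x)\le-b_n\varepsilon_n+\sum_{m>n}2\delta_mb_m .$$

Therefore $a_n+b_n\le\frac12\sup_m(a_m+b_m)$ for every $n$, and all $a_n$ and $b_n$ vanish. It follows that $\sum_n2\delta_na_n^l\to0$, so $\sum_na_n^lz_n\to x$. For each $k$, the total weight of the indices $n<k$ tends to zero. Hence $x\in\overline{\operatorname{conv}}\{z_n:n\ge k\}$ for all $k$, contrary to (13).

Now let $Q$ be as in the statement. We may assume that $c=1$. For $x\in T_n$, the function $Q$ has a zero on the segment joining $x-\varepsilon_nv_n$ and $x+\varepsilon_nv_n$. This segment lies in the ball of radius $r_n+1\le3r_n-1$, where Cauchy's estimate bounds the derivative of $Q$ by $M_n$. Thus

$$|Q|\le2\varepsilon_nM_n\quad\text{on }T_n.$$

Let $y\in E_m$ with $\|y\|\le1$, and let $n\ge m$. The function $q(\zeta):=Q(z_n+\zeta(y-z_n))$ is bounded by $M_n$ for $|\zeta|<2$. Its argument lies in $T_n$ for $\zeta\in[0,\delta_n/r_n]$. By (15), $|Q(y)|\le1/n$. Letting $n\to\infty$ gives $Q(y)=0$. By density, $Q$ vanishes on the unit ball of $X$, and hence everywhere. □

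**Theorem 5.1** *Let $X$ be separable and infinite-dimensional. Then the following statements hold:*

(i) *For every nondecreasing $\gamma:\mathbb R_+\to[1,\infty[$, there are disjoint nonempty closed convex sets $A_-,A_+$ for which no nonzero entire function with $|Q(z)|=O(\gamma(\|z\|))$ on $X_{\mathbb C}$ satisfies $Q\le0$ on $A_-$ and $Q\ge0$ on $A_+$. The choice $\gamma(r)=e^r$ excludes all continuous polynomials.*

(ii) *If $X$ is not reflexive, there are disjoint nonempty bounded closed convex sets $A_-,A_+$ for which no nonzero entire function of bounded type satisfies these inequalities.*

*Proof* (i) Apply Lemma 5.1 with $z_n:=ne$, where $e\ne0$ is fixed, and $M_n:=\gamma(3r_n)$.

(ii) Every nonreflexive space contains a bounded basic sequence $(u_n)$ such that $f(u_n)\ge1$ for some $f\in X^*$ and all $n$ [23]. Put $z_n:=u_{2n}$. The closed span of $(z_n)$ has infinite codimension. A point of the intersection in (13) would have all its basis coefficients equal to zero and would also satisfy $f\ge1$. So (13) holds. Apply Lemma 5.1 with $M_n:=1$. Since $(r_n)$ is bounded, every entire function of bounded type satisfies (14). □

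In the next statement, an *affine system* is a system (1) with $Z=\ell^2$, $D=\ell^2_+$ and $H:X\to\ell^2$ single-valued, affine and continuous. A *multiplier* is an entire map $\Lambda$ with $\Lambda(X)\subseteq\ell^2_+$ and $\langle\Lambda(x),H(x)\rangle<0$ on $R$.

**Corollary 5.1** *Let $X$ be a Banach space. Then the following statements hold:*

(i) *If $X$ is infinite-dimensional and $\gamma$ is as above, some impossible affine system has no multiplier with $\|\Lambda(z)\|=O(\gamma(\|z\|))$ on $X_{\mathbb C}$. In particular, polynomial multipliers do not suffice.*

(ii) *Every impossible affine system has a multiplier of bounded type iff $X$ is reflexive.*

(iii) *If $X=\ell^\infty$, some impossible affine system has no multiplier.*

*Proof* Let $A_\pm$ be disjoint nonempty closed convex subsets of a separable closed subspace $X_0$ of $X$. There are $g_j\in\mathcal A$ with $\|g_j\|\le2^{-j}$ and

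$$A_+=\{x\in X_0:\ g_j(x)\ge0,\ \forall j\}.$$

With $R:=A_-$ and $H(x):=(g_j(x))_j$, we obtain an impossible affine system. A multiplier gives an entire function $Q:=\langle\Lambda,H\rangle$ that is negative on $A_-$ and nonnegative on $A_+$. It satisfies $|Q(z)|\le c(1+\|z\|)\|\Lambda(z)\|$ for some $c$.

For (i), take $X_0$ infinite-dimensional and use Theorem 5.1(i) with the function $(1+r)\gamma(r)$.

In (ii), the sufficiency of reflexivity is Theorem 4.1. If $X$ is not reflexive, take $X_0$ nonreflexive and use Theorem 5.1(ii).

For (iii), take $X_0:=c_0$ and the sets of Theorem 5.1(ii). By Josefson's theorem [24], every entire function on complex $\ell^\infty$ is bounded on bounded subsets of $c_0$. So the restriction of $Q$ to $X_0$ would be of bounded type, which is impossible. □

## 6 Some Applications

In this section $X$ is WCG, $H$ is $D$-admissible, and $R_0$ is the feasible set defined in (2).

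### 6.1 Applications to Set-Valued Vector Optimization

Let $U$ be separable, and let $B\neq\{0\}$ be a closed convex pointed cone in $U$. Strictly positive functionals exist: one is $\sum_n2^{-n}\lambda_n$, where $(\lambda_n)$ is weak\* dense in $\{\lambda\in B^*:\|\lambda\|\le1\}$.

Let $S:R\rightrightarrows U$ be such that $-S$ is $B$-admissible, and consider the minimization of $S$ over $R_0$. Fix $x^*\in R_0$ and $y^*\in S(x^*)$, and put $G(x):=y^*-S(x)$. The pair $(x^*,y^*)$ is a *minimizer* if (2) is impossible with $C=B\setminus\{0\}$. It is a *weak minimizer* if (2) is impossible with $C=\operatorname{qri}B$.

For $\lambda\in B^*$, consider the following saddle point condition: there are entire maps $\Lambda_1,\Lambda_2$ on $X\times\mathbb R$, with values in $B^*$ and $D^*$, such that

$$\mathcal L(x^*,\mu,\theta)\le0<\mathcal L\big(x,\lambda+\Lambda_1(x,t),\Lambda_2(x,t)\big)+\frac1t \tag{16}$$

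for all $x\in R$, $t\ge1$, $\mu\in B^*$ and $\theta\in D^*$.

**Theorem 6.1** *Under these assumptions, the following statements hold:*

(i) *$(x^*,y^*)$ is a weak minimizer iff (16) holds for some $\lambda\in B^*\setminus B^\perp$.*

(ii) *$(x^*,y^*)$ is a minimizer iff (16) holds for some, or equivalently every, strictly positive $\lambda$.*

*Proof* The mapping $G$ is $B$-admissible. The first inequality in (16) always holds, because $0\in G(x^*)$ and $H(x^*)\cap D\ne\emptyset$. The second is (11). Both statements now follow from Theorem 4.2. □

### 6.2 Applications to Lagrangian Duality

**Theorem 6.2** *Let $f:R\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous. Then*

$$\inf_{x\in R_0}f(x)=\sup_\Lambda\ \inf_{x\in R}\big[f(x)-\sigma_{H(x)}(\Lambda(x))\big],$$

*where $\Lambda$ runs over the entire maps $X\to Z^*$ with $\Lambda(X)\subseteq D^*$.*

*Proof* The inequality $\ge$ holds because $\sigma_{H(x)}(\Lambda(x))\ge0$ on $R_0$.

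Let $\alpha$ be a real number with $\alpha<\inf_{R_0}f$, and put $L(x,\theta):=\alpha-f(x)+\sigma_{H(x)}(\theta)$ on $R\times D^*$. If $x\in R_0$, then $L(x,0)<0$. If $x\notin R_0$, then $\inf_\theta L(x,\theta)=-\infty$ by Proposition 2.1. Theorem 3.1 gives $\Lambda$ with $f(x)-\sigma_{H(x)}(\Lambda(x))>\alpha$ on $R$. □

## 7 Conclusions

When the unknown runs in a WCG space, entire multipliers give a minimax theorem, a theorem of the alternative and a zero duality gap for semicontinuous convex data, with no compactness of the domain and no constraint qualification. Polynomials are insufficient in every infinite-dimensional space, and multipliers of bounded type characterize reflexivity.

These are existence results. The Lagrangian evaluated along an entire multiplier need not be convex in the unknown, and Corollary 5.1 rules out a growth estimate that is independent of the system.

Two questions remain open. The first is to describe exactly the Banach spaces in which Theorem 3.1 holds; this class contains the WCG spaces and excludes $\ell^\infty$. The second is to find conditions on an individual system that guarantee a polynomial multiplier of a given degree.
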